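# Throughput Limits of Forwarding Tables in Information-Centric Grid Networks with Limited Cache Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information-centric network, a request traveling toward the server can be answered by a copy that an earlier download left behind. We study how much throughput this provides in a grid of $n$ nodes with one server and uniform Poisson demand, when a copy survives at most $D$ seconds after the last download through its node. Throughput is the inverse of the largest average node load. Let $\varepsilon$ be the mean number of requests per node and content in $D$ seconds, with $n^{-3/4}\le\varepsilon\le1$. The results of Azimdoost, Westphal and Sadjadpour give throughput $\Theta(\max\{\varepsilon^2,1/n\})$ when only the requester keeps a copy. We prove that if requests follow shortest paths drawn from one fixed, possibly randomized, forwarding table, then no caching policy gives more than $O(\varepsilon^{2/3})$. No independence between caches is assumed. This bound is attained when the $O(\sqrt n)$ nodes in the server's row and column hold permanent copies. In that setting, a rule that also looks at the incoming link attains $\Theta(\varepsilon^{1/2})$, which is optimal over all discovery mechanisms, and we determine the trade-off between throughput, latency and the number of tables up to constant factors. Without the permanent copies, we obtain throughput $\Omega(\varepsilon)$ with the optimal latency $\Theta(\varepsilon^{-1/2})$.

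## I. Introduction

In information-centric networking (ICN), a request names a content, and any node that stores the content may answer it. The simplest way to find a copy is *path-wise discovery*: the request moves toward the server and stops at the first node that has the data. Requests in architectures such as CCN carry no source address [2], so it is natural to choose the next hop from a table indexed by the name alone.

Azimdoost, Westphal and Sadjadpour [1] analyzed this mechanism for caches with a limited lifetime. Suppose the nodes of a large grid hold a content independently with probability $\rho$. They found latency $1/\rho$ and throughput $\rho^2$ for path-wise discovery, against $\rho^{-1/2}$ and $\rho$ for an expanding ring search. They left as future work the design of a caching and downloading scheme with a better capacity order.

We consider contents that each user requests rarely. If a node requests a content $\varepsilon\le1$ times per lifetime on average, and only requesters store it, then $\rho=\Theta(\varepsilon)$. Storing the content along the whole download path creates many more copies, but these copies lie on paths and are far from independent. We ask three questions.

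1. How large can the throughput of path-wise discovery be when the forwarding table and the caching policy are both chosen freely?
2. Does it help if a node knows more about a request than its name?
3. How much throughput does low latency cost, and what is gained by using several tables?

Three theorems address these questions, for uniform Poisson demand and $n^{-3/4}\le\varepsilon\le1$. Theorem 1 shows that with any single table and any policy of bounded lifetime, the average *cube* of the node load is $\Omega(\varepsilon^{-2})$. The throughput is therefore $O(\varepsilon^{2/3})$. Theorem 2 shows that one bit about the incoming link removes this barrier and gives throughput $\Theta(\varepsilon^{1/2})$, the best possible for any discovery mechanism. Theorem 3 shows that with $k$ tables and latency $O(H)$, where $H\ge\varepsilon^{-1/2}$, the best throughput has order
$$\min\{k\varepsilon\sqrt H,\ (k\varepsilon)^{2/3},\ \varepsilon^{1/2}\}.$$

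To attain these throughputs we keep permanent copies on the server's row and column. The converse bounds hold with or without those copies. Without them, our schemes keep the same latency order and the same load at every other node, but we prove only throughput $\Omega(\varepsilon)$. This already lets path-wise discovery match both the latency and the throughput found in [1] for ring search.

Section II reviews earlier work and Section III describes the model. Section IV states and proves the theorems, using lemmas that are proved in the Appendix. Section V gives two examples, and Section VI concludes.

## II. Related Work

Capacity scaling for wireless networks goes back to [3]. For copies that are placed in advance and do not expire, scaling laws are known for link load in grids [4], for throughput and delay in random networks [5], and for the delay of path-wise discovery [6]. Ioannidis and Yeh [7] optimize placement jointly with source routing or hop-by-hop routing. Our forwarding tables are their randomized hop-by-hop strategies, restricted to shortest paths. In our setting, however, copies are created only by downloads and then expire.

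Time-to-live caches arise as approximations of LRU caches [8]. Lines of such caches were analyzed exactly in [9]. Feedforward networks were analyzed exactly in [10], at a cost exponential in the number of caches, and approximations for several replication strategies appear in [11]. These methods evaluate a given network. The closest work is [1], whose grid, fixed timer and throughput criterion we adopt. Its analysis assumes independent caches, and Section V shows that this assumption hides the barrier in Theorem 1. We know of no earlier throughput bound that covers all tables and all bounded-lifetime policies and separates them from other shortest-path routing.

Our exponents have homogeneous precedents. Particles that diffuse on a line, are injected at rate $\varepsilon$, and annihilate or coalesce on contact have stationary density of order $\varepsilon^{1/3}$ [12], [13]. Theorem 1 can be read as saying that no spatially varying drift and no admissible removal rule beats this exponent in the third moment. Horizontal and vertical rays that stop on hitting each other form rectangular Gilbert tessellations, whose length scale is $\varepsilon^{-1/2}$ [14]. Finding data through crossing paths is the idea of rumor routing [15]. Using a direction bit to suppress diffusive motion is the idea of lifted Markov chains [16]. The truncated quadratic energy in Lemma 2 is a device familiar from parabolic equations.

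## III. Preliminaries

### A. Network Model

The nodes are the points $(x,y)\in\mathbb Z^2$ with $|x|+|y|\le R$, where $R\ge2$. Thus $n=2R^2+2R+1$. Nodes at distance one are linked, and the server is at the origin. The *level* of a node is $|x|+|y|$. The $4R+1$ nodes with $xy=0$ form the *axes*.

There are $m\ge1$ contents of equal size, all stored permanently at the server. Each node requests each content according to an independent Poisson process of rate $\beta$. A request is served by unicast over a path between the requester and a node that holds the content. We call this path, with both endpoints, the *trail* of the request. As in [10], transfers are instantaneous on the time scale of the caches.

Let $D$ be the cache lifetime and put $\varepsilon=\beta D$. Throughout the paper we assume
$$n^{-3/4}\le\varepsilon\le1. \tag{1}$$
All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

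### B. Content Discovery Algorithm

In path-wise discovery, each request draws a *route*, which is a shortest path to the server. The route is independent of the caches and of all other requests. The trail is the part of the route up to the first node that holds the content.

*1) Forwarding Tables:* A table is a fixed set of probabilities $q(u,v)$. A request at $u$ moves to the neighbor $v$ on the next lower level with probability $q(u,v)$, whatever its earlier path. The table may depend on $n$ and $\varepsilon$ and may vary arbitrarily from node to node. In a scheme with $k$ tables, each content is assigned to one of them.

*2) Interface-Aware Forwarding:* The probabilities at $u$ may also depend on the link over which the request arrived, or on its having been issued at $u$.

*3) Arbitrary Discovery:* The trail may be any path to any holder, chosen with full knowledge of the caches. This includes ring search.

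### C. Content Distribution in Steady-State

A caching policy is *admissible* if a node holds a content only when it lay on a trail of that content during the preceding $D$ seconds. In the *plain network*, only the server is exempt from this rule. In the *anchored network*, all axis nodes are exempt and hold every content permanently.

An admissible policy may be randomized, coordinated between nodes, and dependent on the content and on the whole past. We assume that the system is stationary and that future requests and their routes are independent of the past. Since requests are Poisson, they see the stationary distribution of the caches.

Our constructions use *on-path caching*, as in [1, Example 2]. Every node of a trail keeps the content for $D$ seconds, and each new trail through the node restarts its timer. With path-wise discovery this policy has a steady state. Indeed, by induction from level $R$ inward, the caches are determined by the requests and routes of the last $RD$ seconds.

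### D. Performance Indices

Choose a content uniformly at random. The *load* of a node $v$ is
$$L_v=\sum_u\Pr(\text{the trail of a request issued at }u\text{ contains }v).$$

*1) Throughput Capacity:* If every user downloads at rate $\gamma$, node $v$ carries average traffic $\gamma L_v$. A periodic schedule gives every grid node a constant share of the channel. Following the criterion of [1, Lemma 4], we define $\gamma=1/\max_vL_v$.

*2) Average Latency:* The latency $h=\frac1n\sum_vL_v$ is the mean number of nodes on a trail, which is one more than the mean number of hops. Clearly $\gamma\le1/h$.

*3) Traffic per Lifetime:* We write $f_v=\varepsilon L_v$. This is the expected number of trails of the chosen content through $v$ in $D$ seconds.

## IV. Theorem Statements and Proofs

Let $Q$ be the set of nodes with $x,y\ge1$, so that $|Q|=R(R-1)/2=\Theta(n)$. Inside $Q$, routes move west or south. No route enters $Q$ from outside.

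**Theorem 1.** *Assume (1), and let all contents use one forwarding table. For every admissible policy, in the plain or the anchored network,*
$$\frac1n\sum_{v\in Q}L_v^3=\Omega(\varepsilon^{-2}).$$
*In particular, $\gamma=O(\varepsilon^{2/3})$.*

The proof estimates the mass of intersecting pairs of trails in two ways. Choose a content uniformly at random, and include this choice in all probabilities and expectations. For a path $P$ in $Q$, let $\mu(P)$ be the expected number of requests in $D$ seconds whose trail, restricted to $Q$, equals $P$. The total mass of $\mu$ is $M=\varepsilon|Q|$, and the paths through $v$ have mass $f_v$. Put
$$J=\sum_{P\cap P'\ne\emptyset}\mu(P)\mu(P'),$$
where the sum is over ordered pairs. Let $\eta$ be the probability that a request from a uniformly chosen node of $Q$ is served inside $Q$.

**Lemma 1.** *Under the assumptions of Theorem 1, $J\ge\eta M/2$.*

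**Lemma 2.** *Under the assumptions of Theorem 1, $J\le30\,\big(M\sum_{v\in Q}f_v^3\big)^{1/2}$.*

Lemma 2 is the main step. Counting common nodes gives only $J\le\sum f_v^2$. The intuition for the improvement is that a table treats two requests identically once they have met. In the plane they then tend to meet repeatedly, and only the first meeting contributes to $J$.

*Proof of Theorem 1.* If $\eta\ge1/2$, the lemmas give $\sum_Qf_v^3\ge M/14400$. Hence $\sum_QL_v^3\ge|Q|/(14400\,\varepsilon^2)$.

Suppose that $\eta<1/2$, and let $r=(R-1)/16$. At most $2rR=|Q|/4$ nodes of $Q$ have $\min(x,y)\le r$. So with probability at least $1/4$, a request from $Q$ starts with $\min(x,y)>r$ and reaches an axis. Such a request visits more than $r$ nodes of $Q$. The average load in $Q$ is therefore at least $r/4=\Omega(\sqrt n)$. By convexity, the average of $L_v^3$ is $\Omega(n^{3/2})$, and $n^{3/2}\ge\varepsilon^{-2}$ by (1). ∎

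**Theorem 2.** *Assume (1).*

*(a) For arbitrary discovery and every admissible policy, in either network, $h=\Omega(\varepsilon^{-1/2})$ and $\gamma=O(\varepsilon^{1/2})$.*

*(b) There is an interface-aware rule which, with on-path caching, has $h=O(\varepsilon^{-1/2})$ and load $O(\varepsilon^{-1/2})$ at every node off the axes. Its throughput is $\Theta(\varepsilon^{1/2})$ in the anchored network and $\Omega(\varepsilon)$ in the plain network.*

We describe our constructions in $Q$ and reflect them to the other quadrants. On the axes the shortest path is unique, and the following lemma controls the loads there.

**Lemma 3.** *With path-wise discovery and on-path caching, the loads off the axes are the same in both networks. In both networks $\gamma\ge\varepsilon/5$, and the axes contribute $O(\varepsilon^{-1/3})$ to $h$. In the anchored network, the load of an axis node is at most one plus twice the largest load off the axes.*

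It is convenient to define the west and south moves on all of $\mathbb Z^2$, so that a route formally continues beyond $Q$. Requests are issued only in $Q$ and are counted only while they are in $Q$. A *corridor* is a sequence of disjoint sets $K_1,K_2,\dots\subset\mathbb Z^2$, called *stages*, such that $K_1\cap Q=\emptyset$ and every route leaving $K_j$ enters $K_{j+1}$. A request *joins* the corridor at the first corridor node that it visits.

**Lemma 4.** *Consider one content under on-path caching, with a table or an interface-aware rule. Suppose that in a corridor:*

*(i) the expected number of requests that join in any one stage in $D$ seconds is at most $b$;*

*(ii) two independent routes that enter $K_j$ from $K_{j-1}$, over any given links, share a node of $K_j$ with probability at least $1/2$.*

*Then the expected number of requests passing from any stage to the next in $D$ seconds is at most $1+4b$.*

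For the interface-aware rule, let $w=\lceil\varepsilon^{-1/2}\rceil$. Divide the plane into the blocks
$$\{iw<x\le(i+1)w,\quad jw<y\le(j+1)w\},$$
and call a block even or odd according to the parity of $i+j$.

- In an even block, a request that arrived from the east goes south with probability $1/(x-iw)$ and west otherwise. Every other request goes south.
- In an odd block, a request that arrived from the north goes west with probability $1/(y-jw)$ and south otherwise. Every other request goes west.

Each node thus uses one bit of information about the incoming link.

**Lemma 5.** *With this rule and on-path caching, $L_v\le42\,\varepsilon^{-1/2}$ for all $v\in Q$.*

*Proof of Theorem 2.* Part (b) follows from Lemmas 3 and 5 together with part (a).

For (a), it suffices to bound the latency of each content, so let $m=1$. Put $r=\lfloor2h\rfloor\ge2$. By Markov's inequality, a request has a holder within $r$ hops with probability at least $1/2$.

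At most $(2r+1)^2+(2r+1)\ell$ nodes lie within $r$ hops of a path with $\ell$ nodes. The trails of the last $D$ seconds have expected number $\varepsilon n$ and expected total size $\varepsilon nh$. Every holder lies on one of these trails or on an axis. At most $2(2r+1)(2R+1)\le12r\sqrt n$ nodes lie within $r$ hops of the axes. Using $1/n\le\varepsilon$, we get
$$\frac12\le\varepsilon(9r^2+3rh)+\frac{12r}{\sqrt n}\le42\,\varepsilon h^2+24\,h\sqrt\varepsilon .$$
Thus $h\sqrt\varepsilon=\Omega(1)$, and $\gamma\le1/h=O(\sqrt\varepsilon)$. ∎

**Theorem 3.** *Assume (1). For an integer $k\ge1$ and a number $H\ge\varepsilon^{-1/2}$, let*
$$\Gamma=\min\{k\varepsilon\sqrt H,\ (k\varepsilon)^{2/3},\ \varepsilon^{1/2}\}.$$

*(a) In either network, every scheme with $k$ tables, an admissible policy and $h\le H$ has $\gamma=O(\Gamma)$.*

*(b) If $k$ divides $m$, there is a scheme with $k$ tables and on-path caching that has $h=O(H)$ and load $O(1/\Gamma)$ at every node off the axes. Its throughput is $\Theta(\Gamma)$ in the anchored network and $\Omega(\varepsilon)$ in the plain network.*

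The tables collect requests into diagonal strips. Take an integer $w$ with $\frac12\varepsilon^{-1/4}\le w\le\varepsilon^{-1/3}$, and put $s=\lfloor2/(\varepsilon w^2)\rfloor$. Then
$$2w\le s\le32w^2,\qquad 1\le\varepsilon sw^2\le2,\qquad s\le8\varepsilon^{-1/2}=O(R). \tag{2}$$
For an integer offset $\theta$, let $z\in\{0,\dots,s-1\}$ be the residue of $x-y-\theta$ modulo $s$. The table sends a request

- south if $z=0$;
- west or south with equal probability if $0<z<w$;
- west if $z\ge w$.

A *strip* consists of $w+1$ consecutive diagonals with $z=0,\dots,w$.

**Lemma 6.** *With this table and on-path caching, a node $v\in Q$ has $L_v\le100/(\varepsilon w)$ if it lies in a strip, and $L_v\le s$ otherwise.*

*Proof of Theorem 3.* (a) Let $p_j$ be the fraction of contents that use table $j$, and let $L_{j,v}$ be their average load at $v$. Then $L_v=\sum_jp_jL_{j,v}$. Apply Theorem 1 to each nonempty group. Since $\sum_jp_j^3\ge k^{-2}$,
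$$\frac1n\sum_vL_v^3\ \ge\ \sum_jp_j^3\cdot\frac1n\sum_vL_{j,v}^3=\Omega\big((k\varepsilon)^{-2}\big).$$
The left side is at most $\gamma^{-3}$ and also at most $h\gamma^{-2}$. This gives the first two terms of $\Gamma$. Theorem 2(a) gives the third.

(b) Put
$$H_0=\max\{\varepsilon^{-1/2},\ \min\{H,(k\varepsilon)^{-2/3}\}\},\qquad w=\lfloor\sqrt{H_0}\rfloor .$$
Since $\varepsilon^{-1/2}\le H_0\le\varepsilon^{-2/3}$, this $w$ is in the allowed range. Also
$$w^2\le H,\qquad w^2\le1/\Gamma,\qquad k\varepsilon w\ge\Gamma/2. \tag{3}$$
Divide the contents equally among the tables with offsets $\theta_j=\lfloor js/k\rfloor$, $0\le j<k$.

For each table, $O(nw/s)$ nodes lie in strips, because $s=O(R)$. Lemmas 3 and 6, with (2) and (3), give
$$h=O\Big(\frac1{\varepsilon s}+s+\varepsilon^{-1/3}\Big)=O(w^2)=O(H).$$

A given node lies in a strip of table $j$ exactly when $js/k$ belongs to a certain half-open arc of length $w+1$ modulo $s$. This holds for at most $1+2wk/s$ values of $j$. So for $v\in Q$,
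$$L_v\le\Big(\frac1k+\frac{2w}s\Big)\frac{100}{\varepsilon w}+s=O\Big(\frac1{k\varepsilon w}+w^2\Big)=O(1/\Gamma).$$
Lemma 3 and part (a) now give the throughput statements. ∎

## V. Discussion

### A. Example 1

*1) Network Model:* Take one content with the fixed timer of [1, Example 2]. If only the requester stores the content, then $\rho=1-e^{-\varepsilon}=\Theta(\varepsilon)$. We compare this edge caching with on-path caching under (1).

*2) Results:* The first two rows below come from [1, Theorems 2 and 3], and the others from Section IV.

| Scheme | Latency order | Throughput, plain | Throughput, anchored |
|---|---|---|---|
| Path-wise, edge caching | $\min\{\sqrt n,1/\varepsilon\}$ | $\Theta(\max\{1/n,\varepsilon^2\})$ | not treated in [1] |
| Ring search, edge caching | $\varepsilon^{-1/2}$ | $\Theta(\varepsilon)$ | not treated in [1] |
| One table, $H=\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\Omega(\varepsilon)$ | $\Theta(\varepsilon^{3/4})$ |
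| One table, $H=\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\Omega(\varepsilon)$ | $\Theta(\varepsilon^{2/3})$ |
| Interface-aware | $\varepsilon^{-1/2}$ | $\Omega(\varepsilon)$ | $\Theta(\varepsilon^{1/2})$ |

For constant $\varepsilon$ all these orders coincide. This agrees with the finding of [1] that on-path storage brings no gain in that regime. As $\varepsilon\to0$ the gain is polynomial, even in the plain network. In the anchored network, Theorem 3 shows that $\Theta(\varepsilon^{-1/4})$ tables are needed to match the one bit used by the last scheme.

Anchoring alone does not explain the last column. Under edge caching, $j$ given nodes off the axes contain a copy with probability at most $j\varepsilon$. Path-wise discovery then still has latency $\Omega(\min\{\sqrt n,1/\varepsilon\})$, and hence throughput $O(\max\{n^{-1/2},\varepsilon\})$.

The gap between the last two rows cannot appear in a model with independent caches. In such a model, a request that reaches $v$ stops there with some probability $\rho_v$, whatever its history. Given any path-wise rule, choose $q(u,v)$ proportional to its request flow on the link from $u$ to $v$. By induction over the levels, this table reproduces all the loads. Independence therefore predicts that one table is as good as any path-wise rule. In the anchored network, it is in fact worse by a factor $\Theta(\varepsilon^{-1/6})$.

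### B. Example 2

*1) Network Model:* Take the anchored network with $m$ contents of $B$ bits each, and let each node carry at most $W$ bits per second on average. We ask for the largest demand $m\beta B$ per user that can be sustained. Put $\tau=WD/(mB)$, the fraction of the catalog that a node can transmit in one lifetime. Assume $Cn^{-1/4}\le\tau\le1$ for a sufficiently large constant $C$.

*2) Results:* The capacity constraint $m\beta B\max_vL_v\le W$ reads $\varepsilon/\gamma\le\tau$. It forces $\varepsilon\le1$, because every load is at least one. By Theorems 1 and 3, the largest feasible $\varepsilon$ with one table is $\Theta(\tau^3)$. By Theorem 2, it is $\Theta(\tau^2)$ with interface-aware forwarding. Since $m\beta B=W\varepsilon/\tau$, the sustainable demands are $\Theta(W\tau^2)$ and $\Theta(W\tau)$, respectively.

If $WD/B=\Theta(1)$, each node off the axes stores $O(1)$ contents on average. The two rates are then $\Theta(W/m^2)$ and $\Theta(W/m)$.

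## VI. Conclusion and Future Work

When copies expire after a bounded time, a fixed shortest-path forwarding table limits what any caching policy can achieve on a grid. In the range (1), the limit is throughput $O(\varepsilon^{2/3})$. With permanent copies on the axes this order is attained, and one bit about the incoming link raises it to the overall optimum $\Theta(\varepsilon^{1/2})$.

In the plain network we determined the optimal orders of the latency and of the largest load off the axes, but not the throughput. For one table, the best throughput lies between $\Omega(\varepsilon)$ and $O(\varepsilon^{2/3})$. Theorem 1 also leaves open routes that are not shortest paths, tables that react to the state of the caches, and unbounded lifetimes such as exponential timers.

## Appendix

### Proof of Lemma 1

Take two independent copies of the stationary network, each with its own randomly chosen content. Let $S$ and $S'$ be the sets of nodes of $Q$ that hold the chosen content at time $0$ in the two copies. Independently, draw a route from a uniformly chosen node of $Q$, and restrict it to $Q$. Let $T$ and $T'$ be the positions of its first nodes in $S$ and $S'$, with the value $\infty$ if there is none.

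The pair $(T,T')$ is exchangeable, and $\Pr(T<\infty)=\eta$. The events $\{T\le T',\,T<\infty\}$ and $\{T'\le T,\,T'<\infty\}$ have equal probability, and their union contains $\{T<\infty\}$. So the first has probability at least $\eta/2$.

Let $P'$ be the restricted route up to position $T'$, or all of it if $T'=\infty$. Then $P'$ has law $\mu/M$ and is independent of the first network. On the first event, $P'$ contains a node of $S$. By admissibility, $P'$ then meets a trail formed in the first network during the preceding $D$ seconds. The expected number of such trails that meet $P'$ is
$$\sum_P\mu(P)\Pr(P\cap P'\ne\emptyset)=J/M.$$
Hence $J/M\ge\eta/2$. ∎

### Proof of Lemma 2

In this proof, a trail means a path in $Q$ of positive $\mu$-mass. Let $\pi$ be a path in $Q$ from $u_0$ to $u$, and let $v\in Q$ be a neighbor of $u$ on the next lower level. Since routes are independent of the caches, the trails that begin with $\pi$ followed by $v$ have mass
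$$\varepsilon\,\Pr(\text{a route from }u_0\text{ begins with }\pi)\,\Pr(\text{no node of }\pi\text{ holds the content})\,q(u,v). \tag{4}$$
So among the trails that begin with $\pi$ and have a further node in $Q$, the distribution of that node depends only on $u$.

*The potential.* We sweep the levels from $R$ down to $2$ and maintain an ordered list of disjoint nonempty sets of trails, called *cells*. An ordered pair of trails is *fresh* until the sweep registers a node common to both.

Represent the cells by consecutive intervals whose lengths are their masses. If $\xi$ and $\zeta$ lie in the intervals of cells $A$ and $A'$, let $c(\xi,\zeta)\in[0,1]$ be the fresh fraction of the $\mu\otimes\mu$-mass of $A\times A'$. Fix $G>0$, write $t_+=\max(t,0)$, and define
$$\varphi(t)=(1-|t|/G)_+,\qquad\Psi(t)=(t_+)^2,$$
$$\Phi=\iint\Psi\big(c(\xi,\zeta)+2\varphi(\xi-\zeta)-1\big)\,d\xi\,d\zeta .$$
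Both variables range over the union of the intervals. The integrand lies in $[0,4]$ and vanishes when $|\xi-\zeta|\ge G$. The function $\Psi$ is convex, nondecreasing, and 4-Lipschitz on $(-\infty,2]$.

Initially the list is empty and $\Phi=0$. When the sweep reaches a level, there is one cell for each used link into that level, consisting of the trails that use the link. These cells are sorted by the $x$-coordinate of the node that the link enters. We then perform five steps.

*Step 1: Insert.* For each node $v$ of the level, insert the cell of trails that start at $v$, in the position given by the $x$-coordinate of $v$. This cell has mass $\varepsilon$. Old points can only move apart, so their contribution does not grow. The new pairs with $|\xi-\zeta|<G$ have area at most $4G\varepsilon$. Thus each insertion raises $\Phi$ by at most $16G\varepsilon$.

*Step 2: Merge.* The cells belonging to one node $v$ are consecutive. Merge them into one cell, whose interval $I_v$ has length $f_v$. This replaces $c$ by its average $\bar c$ on each rectangle $I_u\times I_v$. Let bars denote averages on such a rectangle. From $\Psi(t+d)\le\Psi(t)+\Psi'(t)d+d^2$ and Jensen's inequality,
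$$\overline{\Psi(\bar c+2\varphi-1)}\le\Psi(\bar c+2\bar\varphi-1)+4\,\overline{(\varphi-\bar\varphi)^2}\le\overline{\Psi(c+2\varphi-1)}+4\,\overline{(\varphi-\bar\varphi)^2}.$$
So $\Phi$ rises by at most $4\iint(\varphi-\bar\varphi)^2$.

We use the Efron–Stein inequality [17]. If $X,Y$ are independent and $X',Y'$ are independent copies of them, then
$$\operatorname{Var}g(X,Y)\le\tfrac12E\big[(g(X,Y)-g(X',Y))^2\big]+\tfrac12E\big[(g(X,Y)-g(X,Y'))^2\big].$$
Apply this on each rectangle, multiply by its area, and sum. The two terms give equal totals by symmetry, so
$$\iint(\varphi-\bar\varphi)^2\le\sum_v\frac1{f_v}\int_{I_v}\!\int_{I_v}\!\int_{\mathbb R}\big(\varphi(\xi-\zeta)-\varphi(\xi'-\zeta)\big)^2\,d\zeta\,d\xi\,d\xi'.$$
The innermost integral is at most $(\xi-\xi')^2\int(\varphi')^2=2(\xi-\xi')^2/G$. Also $\int_{I_v}\int_{I_v}(\xi-\xi')^2\,d\xi\,d\xi'=f_v^4/6$. Hence this step raises $\Phi$ by at most $\frac4{3G}\sum_vf_v^3$, where the sum is over the current level.

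*Step 3: Register.* For each node $v$ of the level, pairs with both trails in the cell of $v$ cease to be fresh. Let $J_v$ be the mass of these pairs that were fresh until now, so that $J_v=\iint_{I_v\times I_v}c$. The step sets $c$ to zero on $I_v\times I_v$ and cannot increase $\Phi$.

If $f_v\le G/4$, then $t=2\varphi-1\ge1/2$ on this square. The integrand falls by $(c+t)^2-t^2\ge c$, so $\Phi$ falls by at least $J_v$. If $f_v>G/4$, then $J_v\le f_v^2\le4f_v^3/G$. In both cases, the change in $\Phi$ is at most $-J_v+4f_v^3/G$.

*Step 4: Delete.* One cell at a time, remove the trails that end on the current level. Suppose that mass $\delta$ is removed from a cell of mass $a$.

First cut a piece of length $\delta$ out of its interval and close the gap, keeping the old values of $c$. For two points on opposite sides of the gap, $\varphi$ grows by at most $\delta/G$. It grows only if their new distance is less than $G$, and such ordered pairs have area at most $G^2$. This raises $\Phi$ by at most $8G\delta$.

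If $\delta<a$, now update $c$. It remains zero on the cell's own square. The fresh mass between this cell and any other cannot have grown, so the new value $c'$ satisfies $c'(a-\delta)\le ca$. Thus $c'-c\le\delta/(a-\delta)$. The affected pairs with $|\xi-\zeta|<G$ have area at most $4G(a-\delta)$. The update raises $\Phi$ by at most $16G\delta$, and the whole deletion raises it by at most $24G\delta$.

*Step 5: Split.* Divide each cell according to the next link of its trails, placing the west link before the south link. Whether a pair is fresh depends only on the parts of the two trails already swept. By (4), the fresh mass of each rectangle therefore splits in the same proportions as its total mass. So $c$ and $\Phi$ do not change. A node in column $x$ forwards to column $x-1$ or $x$, so the new cells are in the order required at the next level.

*Summation.* Over the whole sweep, mass $M$ is inserted and mass $M$ is deleted. Each intersecting pair is counted in exactly one $J_v$, so $\sum_vJ_v=J$. Since $\Phi$ starts at zero and is never negative,
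$$J\le40\,GM+\frac{16}{3G}\sum_{v\in Q}f_v^3 .$$
Minimizing over $G$ gives the lemma, because $2\sqrt{640/3}<30$. ∎

### Proof of Lemma 3

A route that reaches the axes stays on them. The nodes that it passed earlier receive a copy wherever the request is served. So the caches off the axes evolve identically in the two networks.

A node that forwards a request holds that content for the next $D$ seconds. It therefore forwards at most one request for the content in any half-open interval of length $D$. Every node has at most four neighbors, so $f_v\le4+\varepsilon\le5$. This gives $\gamma\ge\varepsilon/5$. It also bounds the contribution of the axes to $h$ by $5(4R+1)/(\varepsilon n)$, which is $O(\varepsilon^{-1/3})$ by (1).

In the anchored network, axis nodes never forward. An axis node sees only its own requests and those from its at most two neighbors off the axes. ∎

### Proof of Lemma 4

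Let $N$ be the number of requests that pass from $K_{j-1}$ to $K_j$ in a fixed half-open interval of length $D$. Put $F_j=E[N]$, with $F_1=0$.

A route that enters $K_j$ stays in $K_j\cup K_{j+1}\cup\cdots$, and the nodes that it passed earlier receive a copy wherever the request is served. Hence the times and links at which requests enter $K_j$ do not depend on the forwarding choices made in $K_j$ or later stages. Condition on these times and links, and group the $N$ requests into $\lfloor N/2\rfloor$ disjoint pairs.

By (ii), the routes of each pair share a node of $K_j$ with probability at least $1/2$. When they do, the two requests cannot both pass to $K_{j+1}$. Indeed, if the earlier one passes, it leaves a copy at the shared node, and that copy is still there when the later one is issued. So the conditional expected number of these $N$ requests that pass is at most
$$N-\tfrac12\lfloor N/2\rfloor\le(3N+1)/4.$$
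Adding the requests that join in $K_j$ gives $F_{j+1}\le(3F_j+1)/4+b$. By induction, $F_j\le1+4b$. ∎

### Proof of Lemma 5

Routes leave an even block through its south side and an odd block through its west side. The blocks therefore form disjoint staircases, which we regard as corridors with one block per stage. A request joins a corridor where it is issued, so (i) holds with $b=\varepsilon w^2\le4$.

A route that enters an even block comes from the east. It moves west to a uniformly distributed column of the block and then moves south. Consider two independent such routes. If they enter in the same row, they share a node. Otherwise they meet whenever the upper route turns in the same column as the lower route or to the east of it. This has probability at least $1/2$. Odd blocks are symmetric, so (ii) holds. By Lemma 4, on average at most $17$ requests enter any block in $D$ seconds.

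Let $v$ lie in an even block. A trail through $v$ either entered the block in the row of $v$, or has a route that leaves the block along the column of $v$. A request of the second kind entered the block and chose this column, or was issued in this column of the block. The expected number of these is at most $17/w+\varepsilon w$. The same count in the preceding block bounds the first kind. Hence
$$f_v\le34/w+2\varepsilon w\le42/w,$$
and $L_v\le42/(\varepsilon w)\le42\,\varepsilon^{-1/2}$. The argument for odd blocks is symmetric. ∎

### Proof of Lemma 6

A request issued outside the strips moves west until it reaches a strip, and no route leaves a strip. A node outside the strips is therefore visited only by requests from at most $s$ nodes of its row. This gives $L_v\le s$.

Inside a strip, $z$ performs a simple random walk on $\{0,\dots,w\}$, reflected at both ends. Regard each strip as a corridor whose stages consist of $\ell=2w^2$ consecutive levels. For each of the $s$ values of $z$, at most one node has its requests join a given strip on a given level. So the expected number that join per level in $D$ seconds is at most $\varepsilon s$. By (2), condition (i) holds with $b=\varepsilon s\ell\le4$.

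Two routes on the same level of a strip have values of $z$ of equal parity. They cannot exchange order without sharing a node. In particular, they have met by the time the one that started with smaller $z$ reaches $w$. From position $z$, this takes $w^2-z^2\le w^2$ steps on average. By Markov's inequality, it takes fewer than $\ell$ steps with probability at least $1/2$. So (ii) holds, and Lemma 4 bounds the flow between stages by $17$.

We next show that, from any start, the walk is at a given position after $i$ steps with probability at most
$$\frac2{\sqrt{i+1}}+\frac2w. \tag{5}$$
The reflected walk is the distance from a simple random walk on $\mathbb Z$ to the set $2w\mathbb Z$. A given position therefore corresponds to at most two residues modulo $w$ of a $\mathrm{Binomial}(i,1/2)$ variable. This distribution is unimodal, and its largest atom is at most $1/\sqrt{i+1}$. Any two residue classes interlace, so their probabilities differ by at most the largest atom. Each class thus has probability at most $1/w+1/\sqrt{i+1}$, which proves (5).

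Let $v\in Q$ lie in stage $K_{j+1}$. A request that visits $v$ either passed from $K_{j-1}$ to $K_j$ at least $\ell$ steps earlier, or joined the strip $i<2\ell$ steps earlier. Its route after that point is independent of how it got there, and ignoring later caches can only increase the count. By (5) and (2),
$$f_v\le17\cdot\frac4w+\varepsilon s\sum_{i=0}^{2\ell-1}\Big(\frac2{\sqrt{i+1}}+\frac2w\Big)\le\frac{68}w+16\,\varepsilon sw\le\frac{100}w .$$
Dividing by $\varepsilon$ completes the proof. ∎

## References

[1] B. Azimdoost, C. Westphal, and H. R. Sadjadpour, "Fundamental limits on throughput capacity in information-centric networks," *IEEE Trans. Commun.*, 2016. arXiv:1610.06138.

[2] V. Jacobson, D. K. Smetters, J. D. Thornton, M. F. Plass, N. H. Briggs, and R. L. Braynard, "Networking named content," in *Proc. ACM CoNEXT*, 2009.

[3] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, 2000.

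[4] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," *IEEE Trans. Inf. Theory*, 2013. arXiv:1201.3095.

[5] M. Mahdian and E. Yeh, "Throughput and delay scaling of content-centric ad hoc and heterogeneous wireless networks," arXiv:1504.03754.

[6] B. Jin et al., "On the delay scaling laws of cache networks," arXiv:1310.0572.

[7] S. Ioannidis and E. Yeh, "Jointly optimal routing and caching for arbitrary network topologies," arXiv:1708.05999.

[8] H. Che, Y. Tung, and Z. Wang, "Hierarchical web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, 2002.

[9] N. Choungmo Fofack, P. Nain, G. Neglia, and D. Towsley, "Analysis of TTL-based cache networks," in *Proc. VALUETOOLS*, 2012.

[10] D. S. Berger, P. Gland, S. Singla, and F. Ciucu, "Exact analysis of TTL cache networks: The case of caching policies driven by stopping times," arXiv:1402.5987.

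[11] V. Martina, M. Garetto, and E. Leonardi, "A unified approach to the performance analysis of caching systems," arXiv:1307.6702.

[12] Z. Rácz, "Diffusion-controlled annihilation in the presence of particle sources: Exact results in one dimension," *Phys. Rev. Lett.*, 1985.

[13] C. R. Doering and D. ben-Avraham, "Diffusion-limited coagulation in the presence of particle input: Exact results in one dimension," *Phys. Rev. Lett.*, 1989.

[14] J. Burridge, R. Cowan, and I. Ma, "Full and half Gilbert tessellations with rectangular cells," arXiv:1201.5780.

[15] D. Braginsky and D. Estrin, "Rumor routing algorithm for sensor networks," in *Proc. ACM WSNA*, 2002.

[16] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, 2000.

[17] J. M. Steele, "An Efron–Stein inequality for nonsymmetric statistics," *Ann. Statist.*, 1986.
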